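\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\T{\mathrm{T}}
\def\real{\mathbb{R}}
\def\dist{\mathrm{dist}}
\def\Tr{\mathrm{Tr}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}

\title{\bf Minimax Dynamic Principal Component Analysis\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic principal component analysis tracks the leading eigenvectors of a time-varying covariance matrix from noisy, discrete observations of $n$ curves in $\real^p$. Existing theory under $l_q$ sparsity $(0\le q\le1)$ bounds the error at one time point, for the global solution of a nonconvex problem, under a minimum signal condition. We prove an oracle inequality that holds at all times simultaneously, for every sampling design and every order of smoothness, with no signal condition. A matching lower bound determines the minimax rate, including its dependence on the sparsity. For Gaussian data with $k$-sparse eigenvectors, a twice differentiable covariance with bounded spectrum and $m$ random times per curve, the rate is $(k\log p/n)^{1/2}+k^{3/5}\{\log p/(nm)\}^{2/5}$, whereas the earlier bound has the factor $k$ in both terms. The transition from sparse to dense sampling therefore occurs at $m\asymp(kn/\log p)^{1/4}$. Our estimator adapts to the sparsity and the eigengap. Whenever the earlier bound tends to zero, polynomially many convex programs suffice to attain the minimax rate.
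\end{abstract}

\section{Introduction}

Principal component analysis (PCA) summarizes a random vector by a few directions of largest variance. When the vector is followed over time these directions move, and the target becomes the leading eigenspace of a covariance matrix $\Sigma(t)$ as a function of $t$ (Berrendero et al., 2011). This is dynamic PCA (DPCA). The data are $n$ curves in $\real^p$, recorded with noise at $\bar m$ times each on average, and $p$ may far exceed $n$.

The static problem is well understood. Ordinary PCA is inconsistent in high dimensions (Johnstone and Lu, 2009), and minimax rates under sparsity were found by Birnbaum et al.\ (2013), Cai et al.\ (2013) and Vu and Lei (2013). The error bound for the convex Fantope relaxation (Vu et al., 2013) loses a power of the sparsity, which can be regained by local refinement (Wang et al., 2014; Jankov\'a and van de Geer, 2018; Elsener and van de Geer, 2018). These results concern identically distributed vectors, so no smoothing bias arises.

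The closest work on the dynamic problem is that of Hu and Yao (2024). They combine local linear smoothing, an $l_1$ penalty on the Stiefel manifold and thresholding. If the entries of $\Sigma(t)$ are twice differentiable and the leading eigenvectors satisfy $\|u\|_q^q\le R_q$, their Theorems 1 and 2 and Lemma 3 bound the error at a fixed $t$, with bandwidth $h$, by a multiple of
\begin{equation}\label{eq:HY}
R_q\left\{\Big(\frac{\log p}{n\bar mh}+\frac{\log p}{n}\Big)^{1/2}+h^2\right\}^{1-q/2}.
\end{equation}
Their result requires a lower bound on the strength of every relevant variable and an exact solution of a nonconvex problem. Related work treats entrywise mean and covariance estimation (Guo et al., 2023), sparse dynamic covariance matrices (Chen and Leng, 2016), and dynamic spiked models without sparsity, where the error grows polynomially in $p$ (Ouyang et al., 2024). We know of no earlier improvement of \eqref{eq:HY} and of no minimax lower bound that accounts for the sampling design.

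In this work we determine the minimax rate of DPCA for a fixed number of components. Put $k=R_q^{2/(2-q)}$, and let $N(h)$ be the least number of subjects observed in an interval of length $h$. For smoothness $\beta$ with constant $L$, eigengap at least $g\in(0,1]$ and largest eigenvalue at most $\kappa\le\infty$, the rate in high dimensions is
\[
\left[1\wedge\frac1g\inf_{0<h\le1}\left\{kLh^\beta+\Big(\frac{k\min(\kappa,k)\log p}{N(h)}\Big)^{1/2}\right\}\right]^{1-q/2}.
\]
This improves on \eqref{eq:HY} in several ways. First, under the same tail and smoothness conditions, we remove the signal condition, the restrictions on the design and the need for global optimization, and our bound is uniform in $t$. Second, for Gaussian and similar data with $\kappa\ll k$, the rate is faster by a power of $k/\kappa$ under the irregular design and the dense common design. The optimal bandwidth and the phase transition then depend on the sparsity. Third, if the signal condition is kept, the exponent $1-q/2$ improves to $1-q/8$ for bounded $R_q$; see Remark \ref{rmk:signal}.

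The gain comes from treating bias and noise differently. When the smoothed covariance is multiplied by an eigenvector, the noise in its entries averages out, while their biases can add up. We use one penalty for each effect and let the fitted eigenvectors choose the bandwidth.

Section \ref{sec:method} describes the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} discusses their limits. All proofs are in the Appendix.

\section{Dynamic principal component analysis with unknown sparsity}\label{sec:method}

\subsection{Dynamic principal subspaces and smoothing}

For a matrix $V$ with rows $V_j$, let $\|V\|_{2,1}=\sum_j\|V_j\|_2$. The norms $\|V\|_1$ and $\|V\|_\infty$ are entrywise, $\|V\|_F$ and $\|V\|_{op}$ are the Frobenius and operator norms, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For $q=0$, $\|u\|_q^q$ counts nonzero entries. Let $\|Y\|_{\psi_2}=\inf\{x>0:Ee^{Y^2/x^2}\le2\}$. On $\mathbb V_{p,d}=\{V\in\real^{p\times d}:V^\T V=I_d\}$ we use the distance
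\[
\dist(U,V)=2^{-1/2}\|UU^\T-VV^\T\|_F\le d^{1/2}.
\]
We assume $p\ge3$ and put $\ell_n=\log(np)$, which is of order $\log p$ when $p$ is at least a power of $n$.

Let $X(t)\in\real^p$, $t\in[0,1]$, have mean $\mu(t)$ and covariance $\Sigma(t)$, with eigenvalues $\lambda_1(t)\ge\dots\ge\lambda_p(t)$. The columns of $U(t)\in\mathbb V_{p,d}$ are $d$ leading eigenvectors, and $\Pi(t)=U(t)U(t)^\T$. We observe
\[
y_{il}=X_i(t_{il})+\epsilon_{il},\qquad i=1,\dots,n,\quad l=1,\dots,m_i.
\]
The $X_i$ are copies of $X$, the $\epsilon_{il}$ are copies of a centered vector $\epsilon$ with covariance $\sigma^2I_p$, and all of these are independent. Thus $z(t)=X(t)-\mu(t)+\epsilon$ has covariance $\Gamma(t)=\Sigma(t)+\sigma^2I_p$. Dependence within a curve is unrestricted. The times $t_{il}$ are arbitrary. If they are random, they are independent of the curves and errors, and we condition on them.

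The design enters our results only through the nondecreasing function
\[
N(h)=\min_I\#\{i:t_{il}\in I\text{ for some }l\},
\]
where $I$ ranges over open subintervals of $[0,1]$ of length $h$. Given smoothness parameters $\beta>0$ and $L$, define
\[
b_h=Lh^\beta,\qquad e_h=\{\ell_n/N(h)\}^{1/2},\qquad\delta_h=b_h+e_h,\qquad\delta=\inf_{0<h\le1}\delta_h,
\]
with $e_h=\infty$ if $N(h)=0$. Let $r=\lceil\beta\rceil-1$. The bandwidth set $\cH$ consists of the numbers $h=2^{-j}/(2r+1)$, $j=0,1,\dots$, for which $(np)^{-1}\le b_h\le1$ and $e_h\le1$.

For $h\in\cH$, partition $[0,1]$ into windows of length $(2r+1)h$. Split each window into $2r+1$ open cells of length $h$, and keep the $r+1$ odd-numbered cells. In each kept cell, retain the first observation of every subject seen there. Index the retained observations of a window by $o$, and let $1/\pi_o\ge N(h)$ be the number retained in the cell of $o$. Let $x(t)\in[0,1]$ be the relative position of $t$ in the window and $\varphi(t)=(1,x(t),\dots,x(t)^r)^\T$. For $t$ in the window, set
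\begin{gather*}
G=\sum_o\pi_o\varphi(t_o)\varphi(t_o)^\T,\qquad w_o(t)=\pi_o\varphi(t)^\T G^{-1}\varphi(t_o),\qquad\hat\mu(t)=\sum_ow_o(t)y_o,\\
\hat\Sigma_h(t)=\sum_ow_o(t)\{y_o-\hat\mu(t_o)\}\{y_o-\hat\mu(t_o)\}^\T.
\end{gather*}
This is a local polynomial fit. The thinning keeps $G$ well conditioned under any design and makes the observations within a cell independent.

\subsection{Penalized estimation in high dimensions}

Fix $t$ and drop it from the notation. For $\theta=(h,\rho,\gamma)$, consider on $\mathbb V_{p,d}$ the objective
\[
F_\theta(V)=-\Tr(V^\T\hat\Sigma_hV)+P_\theta(V),\qquad P_\theta(V)=\rho\|V\|_{2,1}+\gamma\|V\|_{2,1}^2.
\]
The linear penalty controls the noise and the quadratic penalty controls the bias. Together they act as a threshold of size $\rho+2\gamma\|V\|_{2,1}$. A threshold that grows with the $l_1$ norm of the fit was used for regression with an uncertain design by Rosenbaum and Tsybakov (2010). For static PCA under entrywise perturbations, see Awasthi et al.\ (2020) and d'Orsi et al.\ (2020).

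We decrease $F_\theta$ by a variant of the manifold proximal gradient method of Chen et al.\ (2020). With $M=1+2\|\hat\Sigma_h\|_{op}$, one step maps $V$ to $V^+$, where
\begin{equation}\label{eq:step}
\begin{split}
D_V&=\mathop{\arg\min}_{D:\,V^\T D=0}\big\{-2\langle\hat\Sigma_hV,D\rangle+M\|D\|_F^2+P_\theta(V+D)\big\},\\
V^+&=(V+D_V)(I_d+D_V^\T D_V)^{-1/2}.
\end{split}
\end{equation}
We call $V$ \emph{stationary} if $\|D_V\|_{2,1}\le(\rho\wedge1)/(16M)$, and we stop at the first stationary iterate.

The starting point comes from the relaxation of Vu et al.\ (2013). Let $\mathcal F=\{H:0\preceq H\preceq I_p,\ \Tr H=d\}$ be the Fantope. Let $h_0$ minimize $\delta_h$ over $\cH$ and put $\rho_0=2A\delta_{h_0}$, where $A\ge1$ is the constant of Lemma \ref{lem:cov}. The columns of $\hat U^0$ are $d$ leading eigenvectors of
\begin{equation}\label{eq:fantope}
\hat H\in\mathop{\arg\max}_{H\in\mathcal F}\big\{\langle\hat\Sigma_{h_0},H\rangle-\rho_0\|H\|_1\big\}.
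\end{equation}

\subsection{Tuning parameters}

Each $h\in\cH$ supplies the candidates $\theta=(h,\rho,\gamma)$ with
\begin{equation}\label{eq:cand}
(\rho,\gamma)=16dA\,(\delta_h,\ \delta_h)\qquad\text{and}\qquad(\rho,\gamma)=16dA\,(\kappa^{1/2}e_h,\ b_h+\kappa e_h^2).
\end{equation}
Here $\kappa$ is the eigenvalue bound of Assumption \ref{as:kappa}, and the second candidate is omitted if $\kappa=\infty$. Let $\hat V_\theta$ be the output of \eqref{eq:step} started at $\hat U^0$. Among the candidates with $\dist(\hat V_\theta,\hat U^0)\le1/4$, choose one with the smallest fitted threshold
\begin{equation}\label{eq:score}
\hat\rho_\theta=\rho+2\gamma\|\hat V_\theta\|_{2,1},
\end{equation}
and let $\hat U$ be its $\hat V_\theta$. If no candidate qualifies, $\hat U$ is arbitrary. We call $\hat U$ the \emph{iterative estimator}. The choice is made separately at each $t$, and it uses neither $q$, $R_q$ nor the eigengap.

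We also define an \emph{exact estimator}. It uses the same selection rule, but $\hat V_\theta$ is a global minimizer of $F_\theta$, and $\hat U^0$ is the $\hat V_\theta$ with the smallest value of $F_\theta(\hat V_\theta)$.

\section{Theoretical results}\label{sec:theory}

The numbers $d$, $\beta$ and $K\ge3$ are fixed, and positive constants $c,C$ depend only on them unless stated otherwise. All other parameters may vary with $n$.

\begin{assumption}\label{as:gap}
For every $t$, $g(t)=\{\lambda_d(t)-\lambda_{d+1}(t)\}\wedge1$ is positive.
\end{assumption}

\begin{assumption}\label{as:tail}
For all $j$ and $t$, $\|z_j(t)\|_{\psi_2}\le K$.
\end{assumption}

\begin{assumption}\label{as:smooth}
We have $1\le L\le np$. On every interval $I\subset[0,1]$, each entry of $\Sigma$ is uniformly within $L|I|^\beta$ of a polynomial of degree at most $r$, and each entry of $\mu$ is uniformly within $(L|I|^\beta)^{1/2}$ of such a polynomial.
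\end{assumption}

\begin{assumption}\label{as:kappa}
Either $\kappa=\infty$, or $4\le\kappa<\infty$ and, for all $t$ and $v\in\real^p$,
\[
\lambda_1(t)\le\kappa,\qquad\|v^\T z(t)\|_{\psi_2}^2\le K^2\{v^\T\Sigma(t)v+\|v\|_2^2\}.
\]
\end{assumption}

Assumptions \ref{as:gap}--\ref{as:smooth} with $\beta=2$ follow from Assumptions 1--3 of Hu and Yao (2024), read uniformly over coordinates. Assumption \ref{as:kappa} is void for $\kappa=\infty$. For Gaussian data with $\sigma\le1$ it only bounds the largest eigenvalue.

Our first result needs no sparsity assumption. Put $a(t)=\|U(t)\|_{2,1}=\sum_j\Pi_{jj}(t)^{1/2}$ and
\[
\tau(t)=\frac1{g(t)}\inf_{0<h\le1}\Big[a(t)b_h+\{\kappa^{1/2}\wedge a(t)\}e_h\Big].
\]

\begin{theorem}\label{thm:oracle}
Under Assumptions \ref{as:gap}--\ref{as:kappa} and any design, there is an event of probability at least $1-(np)^{-1}$ on which the following hold.

(a) The exact estimator satisfies, for all $t\in[0,1]$,
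\begin{equation}\label{eq:oracle}
\dist^2\{\hat U(t),U(t)\}\le C\sum_{j=1}^p\min\big\{\tau(t)^2,\ \tau(t)\Pi_{jj}(t)^{1/2}\big\}.
\end{equation}

(b) The iterative estimator satisfies \eqref{eq:oracle} for all $t$ with $a(t)^2\delta\le cg(t)$. At each $t$ it uses one semidefinite program and a number of steps \eqref{eq:step} that is polynomial in $n$, $p$ and, if it is finite, $\kappa$.
\end{theorem}

A strong variable costs $\tau(t)^2$, and a weak one costs in proportion to its size. The support need not be recoverable, and it may change with $t$. The convex programs in (b) are taken to be solved exactly. A finite $\kappa$ never needs to exceed $K^2p$, because $\Tr\,\Sigma(t)\le K^2p$.

\subsection{Rate of convergence under an arbitrary design}

Let $0\le q\le1$, $2\le R_q\le p^{1-q/2}$ and $0<g\le1$. Denote by $\cP$ the class of laws of $(X,\epsilon)$ that satisfy Assumptions \ref{as:gap}--\ref{as:kappa} and for which, at every $t$, $g(t)\ge g$ and the columns of $U(t)$ can be chosen with $\|u\|_q^q\le R_q$. Put $k=R_q^{2/(2-q)}$, $\bar\kappa=\kappa\wedge k$ and
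\begin{equation}\label{eq:omega}
\omega=1\wedge\frac1g\inf_{0<h\le1}\big\{kb_h+(k\bar\kappa)^{1/2}e_h\big\}.
\end{equation}
The next condition is used only for lower bounds. It says that the effective number of relevant variables, $k\omega^{-q}$, is polynomially smaller than $p$, as is usual in static lower bounds.

\begin{assumption}\label{as:dim}
For a fixed $\alpha\in(0,1)$, we have $p\ge n^\alpha$ and $k\omega^{-q}\le p^{1-\alpha}$, and $p$ exceeds a sufficiently large constant. Constants in lower bounds may depend on $\alpha$.
\end{assumption}

\begin{theorem}\label{thm:minimax}
Fix any design.

(a) For every law in $\cP$, with probability at least $1-(np)^{-1}$, the exact estimator satisfies
\[
\sup_{t\in[0,1]}\dist\{\hat U(t),U(t)\}\le C\omega^{1-q/2}.
\]
So does the iterative estimator if $k\delta\le cg$.

(b) Under Assumption \ref{as:dim}, there is $t_0\in[0,1]$ such that every estimator $\tilde U$ satisfies
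\[
\sup_{\cP}\Pr\big[\dist\{\tilde U(t_0),U(t_0)\}\ge c\,\omega^{1-q/2}\big]\ge1/2.
\]
This remains true if the supremum is restricted to Gaussian laws.
\end{theorem}

At its best bandwidth, \eqref{eq:HY} has order $(k\delta)^{1-q/2}$. So for a fixed eigengap, the condition $k\delta\le cg$ holds eventually whenever \eqref{eq:HY} tends to zero. For $\kappa\ge k$ we have $\omega=1\wedge(k\delta/g)$, and Theorem \ref{thm:minimax} shows that the order \eqref{eq:HY} is attainable, and optimal, without a signal condition. For $\kappa\ll k$ the noise term shrinks by the factor $(\kappa/k)^{1/2}$. Part (b) shows that the eigenvalue bound is needed for this gain, and that the bias term does not share in it.

\begin{remark}\label{rmk:signal}
Let $R_q$ and $1/g$ be bounded, and let $\bar\delta\to0$ be the expression in braces in \eqref{eq:HY}, so that $\delta\lesssim\bar\delta$ when $\ell_n\asymp\log p$. Hu and Yao (2024) assume $\Pi_{jj}(t)\ge2\gamma_t$ on the support, and their Lemma 1 guarantees selection for $\gamma_t$ a large multiple of $\bar\delta^{1/2}$. Since $\sum_j\Pi_{jj}(t)^{q/2}\le dR_q$, the support then has $O(\bar\delta^{-q/4})$ elements. Also $\tau(t)\lesssim\bar\delta$. Hence \eqref{eq:oracle}, with $\kappa=\infty$, gives the error $O(\bar\delta^{1-q/8})$ in place of their $O(\bar\delta^{1-q/2})$.
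\end{remark}

\subsection{Rate of convergence under the irregular design}

\begin{assumption}\label{as:irr}
The $m_i\ge1$ are deterministic, and the $t_{il}$ are independent with a common density taking values in $[f_-,f_+]\subset(0,\infty)$ on $[0,1]$. Constants may depend on $f_\pm$.
\end{assumption}

\begin{corollary}\label{cor:irr}
Under Assumption \ref{as:irr}, replace $N(h)$ by $n_h=\sum_i(m_ih\wedge1)$ in the definitions of $\omega$ and $\delta$. Then Theorem \ref{thm:minimax} holds unconditionally, with probability $1-2(np)^{-1}$ in (a) and with any $t_0$ in (b). Under Assumption \ref{as:dim}, the minimax mean integrated squared error has order $\omega^{2-q}$. If $\max_im_i\lesssim\bar m=n^{-1}\sum_im_i$, then
\[
\omega\asymp1\wedge\frac1g\left\{\Big(\frac{k\bar\kappa\ell_n}{n}\Big)^{1/2}+(kL)^{1/(2\beta+1)}\Big(\frac{k\bar\kappa\ell_n}{n\bar m}\Big)^{\beta/(2\beta+1)}\right\}.
\]
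\end{corollary}

An optimal bandwidth is $\{\bar\kappa\ell_n/(kL^2n\bar m)\}^{1/(2\beta+1)}$, and the first term dominates when $\bar m$ exceeds
\[
m^*=\{kL^2n/(\bar\kappa\ell_n)\}^{1/(2\beta)}.
\]
Take $\beta=2$ and bounded $\kappa$, $L$ and $1/g$. One should then undersmooth by the factor $k^{-1/5}$ relative to entrywise covariance estimation. The transition point $m^*\asymp(kn/\ell_n)^{1/4}$ exceeds the one in Hu and Yao (2024) by the factor $k^{1/4}$. The corresponding point for a scalar mean is $n^{1/4}$ (Cai and Yuan, 2011; Zhang and Wang, 2016).

For a numerical comparison, let also $q=0$, let $\bar m$ be bounded, and ignore logarithms. If $k=n^{1/3}$, then \eqref{eq:HY} gives $n^{-1/15}$, while the iterative estimator attains the optimal $n^{-1/5}$. The bound \eqref{eq:HY} tends to zero only for $k\ll n^{2/5}$, while the minimax error does so for $k\ll n^{2/3}$.

\subsection{Rate of convergence under the common design}

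\begin{assumption}\label{as:common}
All subjects are observed at $t_1<\dots<t_m$. With $t_0=0$ and $t_{m+1}=1$, the largest spacing is at most $C_1/m$. Constants may depend on $C_1$.
\end{assumption}

\begin{corollary}\label{cor:common}
Under Assumption \ref{as:common}, Theorem \ref{thm:minimax} holds with
\[
\omega\asymp1\wedge\frac1g\left\{\Big(\frac{k\bar\kappa\ell_n}{n}\Big)^{1/2}+\frac{kL}{m^\beta}\right\}.
\]
Under Assumption \ref{as:dim}, the minimax mean integrated squared error has order $\omega^{2-q}$.
\end{corollary}

The transition again occurs at $m^*$. Hu and Yao (2024) observed from their upper bounds that the irregular design is preferable below the transition. The two corollaries show that this is a property of the estimation problem itself.

\section{Concluding remarks}\label{sec:conc}

We have found the minimax rate of sparse DPCA under every design, and an estimator that attains it without knowing the sparsity or the eigengap. The dependence on $d$ has not been optimized, and eigengaps above one are not exploited. The tuning uses $\beta$, $L$, $K$ and $\kappa$, with constants chosen for the proofs, and we have not studied it numerically. When $k\delta/g$ is large, our guarantee covers only the exact estimator. The static hardness result of Berthet and Rigollet (2013) suggests that some such restriction is unavoidable for efficient methods, but we do not prove this.

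\appendix
\section*{Appendix}
\section{Auxiliary lemmas}

Assumptions \ref{as:gap}--\ref{as:kappa} are in force. Write $E_h(t)=\hat\Sigma_h(t)-\Gamma(t)$, and let $h_{\min}=(Lnp)^{-1/\beta}\ge(np)^{-2/\beta}$.

We use two published results about Talagrand's functional $\gamma_2$. Let $(Y_{v,i})_{v\in T}$, $i\le N$, be independent processes. Equip $T$ with the metric $\max_i\|Y_{v,i}-Y_{v',i}\|_{\psi_2}$, and put $\Delta=\sup_v\max_i\|Y_{v,i}\|_{\psi_2}$. By Dirksen (2015, Theorem 5.5), for $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:dirksen}
\sup_{v\in T}\Big|\frac1N\sum_i(Y_{v,i}^2-EY_{v,i}^2)\Big|\le C\Big\{\frac{\gamma_2(T)^2}N+\frac{\Delta\gamma_2(T)}{\sqrt N}+\Delta^2\Big(\sqrt{\frac uN}+\frac uN\Big)\Big\}.
\end{equation}
By the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1), if $T\subset\real^p$ and the metric is at most $\|Q^{1/2}(v-v')\|_2$, then $\gamma_2(T)\le CE\sup_{v\in T}v^\T Z$ with $Z\sim N(0,Q)$.

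\begin{lemma}\label{lem:cov}
There is $A=A(\beta,K)\ge1$ such that, with probability at least $1-(np)^{-1}$, for all $h\in\cH$ and $t\in[0,1]$ we have $\|E_h(t)\|_\infty\le A\delta_h$ and, if $\kappa<\infty$,
\[
|v^\T E_h(t)v|\le A\big\{\kappa^{1/2}e_h\|v\|_1\|v\|_2+(b_h+\kappa e_h^2)\|v\|_1^2\big\}\quad\text{for all }v\in\real^p.
\]
\end{lemma}

\begin{proof}
There are at most $2/h_{\min}$ windows over all $h\in\cH$. Every union bound below therefore involves at most $(np)^C$ events, and is absorbed by taking a large multiple of $\ell_n$ in the tail bounds. Fix a window and write $b=b_h$ and $e=e_h$, both at most one.

\emph{Weights.} For $u\in\real^{r+1}$, choose in each kept cell a retained time minimizing $\{u^\T\varphi(t_o)\}^2$. The relative positions of these $r+1$ times are $1/(2r+1)$-separated. Lagrange interpolation thus gives $u^\T Gu\ge c\|u\|_2^2$. Consequently
\begin{equation}\label{eq:weights}
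w_o(t)=\sum_{i=0}^rx(t)^iw_o^{(i)},\qquad|w_o^{(i)}|\le C\pi_o,\qquad\sum_o\pi_o=r+1,
\end{equation}
where the $w_o^{(i)}$ are deterministic. The weights reproduce polynomials of degree at most $r$. By Assumption \ref{as:smooth}, throughout the window,
\begin{equation}\label{eq:bias}
\Big\|\Sigma(t)-\sum_ow_o(t)\Sigma(t_o)\Big\|_\infty\le Cb,\qquad\Big\|\mu(t)-\sum_ow_o(t)\mu(t_o)\Big\|_\infty\le Cb^{1/2}.
\end{equation}
By \eqref{eq:weights}, to bound a sum with weights $w_o(t)$ uniformly in $t$, it suffices to bound $(r+1)^2$ \emph{cell sums}. Each has $N'\ge N(h)$ independent terms and fixed coefficients of size at most $C/N'$.

\emph{Entrywise bound.} Put $z_o=y_o-\mu(t_o)$ and $\bar z(t)=\sum_ow_o(t)z_o$. Then $y_o-\hat\mu(t_o)=z_o+\xi_o$, where $\xi_o=\xi_o^0-\bar z(t_o)$ and $\xi_o^0$ is deterministic with $\|\xi_o^0\|_\infty\le Cb^{1/2}$. Hoeffding's inequality for sub-Gaussian cell sums gives
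\[
\|\bar z(t)\|_\infty\le Ce,\qquad\Big\|\sum_ow_o(t)z_o(\xi_o^0)^\T\Big\|_\infty\le Cb^{1/2}e.
\]
It also bounds by $Ce$ the entries of both factors in
\[
\sum_ow_o(t)z_o\bar z(t_o)^\T=\sum_{i=0}^r\Big\{\sum_ow_o(t)x(t_o)^iz_o\Big\}\Big\{\sum_ow_o^{(i)}z_o\Big\}^\T.
\]
Finally, $\|\xi_o\xi_o^\T\|_\infty\le C(b+e^2)$. Together with \eqref{eq:bias} and $\sum_ow_o(t)=1$, these bounds yield
\begin{equation}\label{eq:split}
\|E_h(t)-W(t)\|_\infty\le C(b+e^2),\qquad W(t)=\sum_ow_o(t)\{z_oz_o^\T-\Gamma(t_o)\}.
\end{equation}
Bernstein's inequality for sub-exponential cell sums gives $\|W(t)\|_\infty\le Ce$. This proves the first claim.

\emph{Sparse quadratic forms.} Let $\kappa<\infty$ and $Q=\sum_o\pi_o\Sigma(t_o)$. The diagonal of $Q$ is at most $(r+1)K^2$. Since $|w_o(t)|\le C\pi_o$ and $\Sigma(t_o)\succeq0$, \eqref{eq:bias} implies, throughout the window,
\[
v^\T\Sigma(t)v\le C(v^\T Qv+b\|v\|_1^2).
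\]
For an integer $s\le2p$, let $T_s=\{v:\|v\|_0\le s,\ \|v\|_2\le1\}$. Split a cell sum of $v^\T W(t)v$ according to the signs of its coefficients. Each part has the form in \eqref{eq:dirksen} with $Y_{v,o}=c_ov^\T z_o$ and $0\le c_o\le C$. Assumptions \ref{as:tail} and \ref{as:kappa} give $\Delta^2\le C(s\wedge\kappa)$ on $T_s$. A difference of two elements of $T_s$ is $2s$-sparse, so the squared metric is bounded both by $C\kappa\|v-v'\|_2^2$ and by
\[
C(v-v')^\T\{Q+(1+sb)I_p\}(v-v').
\]
Since $\sup_{T_s}v^\T Z\le s^{1/2}\|Z\|_\infty$, we get $\gamma_2(T_s)^2\le Cs\ell_n\min(\kappa,1+sb)$. Then \eqref{eq:dirksen} with $u=C\ell_n$ gives, for all $s\le2p$,
\[
\sup_{v\in T_s}|v^\T W(t)v|\le C\big[s\kappa e^2+\{\kappa s(1+sb)\}^{1/2}e\big]\le C\big\{(\kappa s)^{1/2}e+s(b+\kappa e^2)\big\}=:B_s.
\]

\emph{General vectors.} Let $\|v\|_2=1$ and $s=\lceil\|v\|_1^2\rceil\le p$. Sort the entries of $v$ by decreasing size and cut them into blocks $v^{(1)},v^{(2)},\dots$ of $s$ entries. Then $\sum_i\|v^{(i)}\|_2\le1+\|v\|_1/\sqrt s\le2$. Every principal submatrix of $W(t)$ of order at most $2s$ has operator norm at most $B_{2s}$. Hence $|v^\T W(t)v|\le4B_{2s}$. The second claim follows from $s\le2\|v\|_1^2$, \eqref{eq:split} and homogeneity.
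\end{proof}

\begin{lemma}\label{lem:grid}
Let $1\le x\le p$ and $x'\ge1$. If $\iota=\inf_{0<h\le1}(xb_h+x'e_h)$ is below a small constant, then some $h'\in\cH$ has $xb_{h'}+x'e_{h'}\le C\iota$.
\end{lemma}

\begin{proof}
Take $h$ with $xb_h+x'e_h\le2\iota$, and let $h_1=h\vee h_{\min}$. Since $xb_{h_{\min}}\le1/n\le e_h$, we have $xb_{h_1}\le2\iota$. Thus $h_1\le1/(2r+1)$ for small $\iota$, and some $h'=2^{-j}/(2r+1)$ lies in $[h_1,2h_1]$. It satisfies $e_{h'}\le e_h\le1$ and $xb_{h'}\le2^{\beta+1}\iota\le1$.
\end{proof}

In the next three lemmas, fix $t$ and work on the event of Lemma \ref{lem:cov}. Write $\|\cdot\|$ for $\|\cdot\|_{2,1}$, and write $a=a(t)\in[1,p]$ and $g=g(t)$.

\begin{lemma}\label{lem:descent}
We have $F_\theta(V^+)\le F_\theta(V)-M\|D_V\|_F^2$. Hence global minimizers are stationary, and the iteration makes at most $256Mp(dM+\rho p+\gamma p^2)/(\rho\wedge1)^2$ moves.
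\end{lemma}

\begin{proof}
Put $D=D_V$ and $Z=V+D$. Since $Z^\T Z=I_d+D^\T D$, we have $V^+\in\mathbb V_{p,d}$. No row of $V^+$ is longer than the same row of $Z$, so $P_\theta(V^+)\le P_\theta(Z)$. The identity $V^+V^{+\T}=ZZ^\T-V^+D^\T DV^{+\T}$ gives
\[
\Tr(V^{+\T}\hat\Sigma_hV^+)\ge\Tr(V^\T\hat\Sigma_hV)+2\langle\hat\Sigma_hV,D\rangle-M\|D\|_F^2.
\]
By strong convexity, the minimum in \eqref{eq:step} is at most $P_\theta(V)-M\|D\|_F^2$. These inequalities prove the first claim. On $\mathbb V_{p,d}$, the range of $F_\theta$ has length at most $dM+\rho p+\gamma p^2$. A nonstationary $V$ has $\|D\|_F\ge(\rho\wedge1)/(16M\sqrt p)$, which gives the count.
\end{proof}

For $H\in\mathcal F$, let $\cE(H)=\langle\Gamma,\Pi-H\rangle$, and write $\cE(V)$ for $\cE(VV^\T)$. By Vu et al.\ (2013, Lemma 3.1),
\begin{equation}\label{eq:curv}
\cE(H)\ge\tfrac g2\|H-\Pi\|_F^2,\qquad\text{so that}\qquad\cE(V)\ge g\,\dist^2(V,U).
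\end{equation}
By Lemma \ref{lem:cov}, each candidate in \eqref{eq:cand} satisfies
\begin{equation}\label{eq:quad}
16d\,|v^\T E_hv|\le\rho\|v\|_1\|v\|_2+\gamma\|v\|_1^2.
\end{equation}
Summing over the columns of $V\in\mathbb V_{p,d}$ gives $|\Tr(V^\T E_hV)|\le P_\theta(V)$, and therefore
\begin{equation}\label{eq:sandwich}
\cE(V)\le F_\theta(V)+\langle\Gamma,\Pi\rangle\le\cE(V)+2P_\theta(V).
\end{equation}
Next, rescale two vectors $v,v'$ to unit $l_1$ norm and apply \eqref{eq:quad} to $v\pm v'$. This gives
\[
16d\,|v^\T E_hv'|\le\rho(\|v\|_1\|v'\|_2+\|v\|_2\|v'\|_1)+2\gamma\|v\|_1\|v'\|_1.
\]
Summing over columns, for $V\in\mathbb V_{p,d}$ and any $D\in\real^{p\times d}$,
\begin{equation}\label{eq:bilinear}
16\,|\langle E_hV,D\rangle|\le\rho\|V\|\,\|D\|_F+(\rho+2\gamma\|V\|)\|D\|.
\end{equation}
Let $\Psi(x)=\sum_jx\min(x,\|U_j\|_2)$. This function is increasing, and $\Psi(Cx)\le C^2\Psi(x)$ for $C\ge1$.

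The next lemma bounds the error of a stationary point in terms of its own fitted threshold, which justifies \eqref{eq:score}. The approach through stationary points follows Loh and Wainwright (2015). The identity \eqref{eq:identity} is closely related to the weak quasi-convexity in Alimisis and Vandereycken (2022).

\begin{lemma}\label{lem:stat}
Let $V$ be stationary for a candidate $\theta$, with $\dist(V,U)\le1/2$, and put $\hat\rho=\rho+2\gamma\|V\|$. Then $\|V\|\le7a$ and $\dist^2(V,U)\le C\Psi(\hat\rho/g)$.
\end{lemma}

\begin{proof}
The singular values of $V^\T U$ are the cosines of the principal angles, and they are at least $\sqrt3/2$. Put $\bar U=U(V^\T U)^{-1}$ and $D=\bar U-V$. Then $V^\T D=0$ and $\|\bar U_j\|_2\le2\|U_j\|_2$. Moreover, $\|D\|_F^2$ is the sum of the squared tangents of the angles, so
\[
\dist^2(V,U)\le\|D\|_F^2\le\tfrac43\dist^2(V,U)\le1.
\]
Writing $\Gamma U=U\Lambda$, we obtain
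\begin{equation}\label{eq:identity}
\langle\Gamma V,D\rangle=\Tr\{V^\T U\Lambda(V^\T U)^{-1}\}-\Tr(V^\T\Gamma V)=\cE(V)\ge\tfrac34g\|D\|_F^2.
\end{equation}

Let $Z=V+D_V$ and $\eta=\rho+2\gamma\|Z\|$. Since $\|V\|\ge1$ and $\|D_V\|\le1/16$, we have $\hat\rho/2\le\eta\le2\hat\rho$. The optimality condition for \eqref{eq:step}, in the feasible direction $D$, provides a subgradient $Y$ of $\|\cdot\|$ at $Z$ with
\[
2\langle\Gamma V,D\rangle=-2\langle E_hV,D\rangle+2M\langle D_V,D\rangle+\eta\langle Y,D\rangle.
\]
By \eqref{eq:bilinear} and $\|V\|\le\|\bar U\|+\|D\|$, the first term on the right is at most $\eta(\|\bar U\|\,\|D\|_F+3\|D\|)/8$. By stationarity, the second is at most $\eta\|D\|/8$. For the third, $D=\bar U-Z+D_V$ gives
\[
\langle Y,D\rangle\le\|\bar U\|-\|Z\|+\|D_V\|\le\|\bar U\|-\|V\|+(\rho\wedge1)/8.
\]
With $x=\eta/g$, it follows that
\begin{equation}\label{eq:basic}
\frac{\|D\|_F^2}x\le\frac18\|\bar U\|\,\|D\|_F+\Big(\frac12\|D\|+\|\bar U\|-\|V\|\Big)+\frac{\rho\wedge1}8.
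\end{equation}
The right side is at most $\frac{13}8\|\bar U\|-\frac12\|V\|+\frac18$. Since $\|\bar U\|\le2a$ and $a\ge1$, this proves $\|V\|\le7a$.

Now let $S=\{j:\|U_j\|_2>x\}$. Row $j$ contributes at most $\frac32\|D_j\|_2$ to the parenthesis in \eqref{eq:basic}, and also at most $3\|U_j\|_2$. Use the first bound on $S$ and the second off $S$. For the other two terms, note that
\[
\|\bar U\|\,\|D\|_F\le2(d|S|)^{1/2}\|D\|_F+2\sum_{j\notin S}\|U_j\|_2,\qquad\rho\wedge1\le x\wedge1\le\Psi(x)/x,
\]
where the last inequality uses $a\ge1$. Thus $\|D\|_F^2\le Cx|S|^{1/2}\|D\|_F+C\Psi(x)$. As $x^2|S|\le\Psi(x)$, we conclude that $\|D\|_F^2\le C\Psi(x)\le C\Psi(\hat\rho/g)$.
\end{proof}

\begin{lemma}\label{lem:init}
If $\rho_0a^2\le g/48$, the starting point from \eqref{eq:fantope} satisfies $\cE(\hat U^0)\le3\rho_0a^2$ and $\|\hat U^0\|\le2da$.
\end{lemma}

\begin{proof}
Compare $\hat H$ with $\Pi$ in \eqref{eq:fantope}. Since $\|E_{h_0}\|_\infty\le\rho_0/2$ and $\|\Pi\|_1\le a^2$,
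\[
\cE(\hat H)+\tfrac12\rho_0\|\hat H\|_1\le\tfrac32\rho_0a^2.
\]
By \eqref{eq:curv}, $\|\hat H-\Pi\|_F\le1/4$. So the top $d$ eigenvalues of $\hat H$ are at least $3/4$, and the others are at most $1/4$. It follows that $2\hat H-\hat U^0\hat U^{0\T}\in\mathcal F$. As $\cE$ is affine and nonnegative on $\mathcal F$, we get $\cE(\hat U^0)\le2\cE(\hat H)\le3\rho_0a^2$.

Each column $v$ of $\hat U^0$ satisfies $\hat H\succeq\frac34vv^\T$. Evaluating both sides at the sign vector of $v$ gives $\frac34\|v\|_1^2\le\|\hat H\|_1\le3a^2$. Hence $\|v\|_1\le2a$.
\end{proof}

The last lemma gives all the lower bounds. As in static constructions (Birnbaum et al., 2013; Vu and Lei, 2013), we perturb a fixed vector in sparse directions and apply Fano's inequality. Here the fixed vector is spread over about $k$ coordinates, so that small changes in the entries of $\Sigma(t)$ produce a large rotation. The letter $g$ now denotes the parameter of $\cP$.

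\begin{lemma}\label{lem:lower}
Let $\mathcal I$ be a finite family of disjoint open intervals of $\real$ of length $h$. Suppose that the expected number of subjects observed in each is at most $N$. Let
\[
0<\xi\le\min\{1,\ kb_h/g,\ (k\bar\kappa\ell_n/N)^{1/2}/g\},
\]
and suppose that $p\ge n^\alpha$, $k\xi^{-q}\le p^{1-\alpha/2}$ and $p$ is large. There is a prior on Gaussian laws in $\cP$ under which every estimator $\tilde U$ satisfies
\[
\Pr\big[\dist\{\tilde U(t),U(t)\}\ge c\,\xi^{1-q/2}\big]\ge1/2
\]
at each $t\in[0,1]$ in the middle half of an interval of $\mathcal I$.
\end{lemma}

\begin{proof}
For a small constant $c_1$, put
\[
\zeta=c_1\xi,\quad k_1=\lfloor(R_q/2)^{2/(2-q)}\rfloor,\quad\nu=\lfloor(\kappa/4)\wedge k_1\rfloor,\quad s=\lfloor k_1\zeta^{-q}/\nu\rfloor,\quad J=\lfloor p^{\alpha/4}\rfloor.
\]
The last four are positive integers, with $k/8\le k_1\le k$ and $\nu\ge\bar\kappa/8$.

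\emph{Covariance matrices.} Reserve $d$ disjoint groups of coordinates. Each group consists of one block of $k_1$ coordinates and an $s\times J$ array of blocks of $\nu$ coordinates. This uses at most $2dJk\zeta^{-q}\le p$ coordinates when $p$ is large. Within a group, let $f_0$ and $f_{uj}$ be the indicator vectors of these blocks, scaled to unit length. A word $(j_1,\dots,j_s)\in\{1,\dots,J\}^s$ defines the vector $w=\zeta(\nu/k_1)^{1/2}\sum_uf_{uj_u}$ and the matrix
\[
(\nu+g)f_0f_0^\T+\nu\sum_{u,j}f_{uj}f_{uj}^\T+\frac g2(f_0w^\T+wf_0^\T).
\]
The vector $w$ has $s\nu$ nonzero entries, all equal to $\zeta k_1^{-1/2}$. Hence
\begin{equation}\label{eq:w}
\|w\|_q^q\le k_1^{1-q/2}=\|f_0\|_q^q\le R_q/2,\qquad\zeta^{2-q}/2\le\|w\|_2^2\le\zeta^{2-q}\le1.
\end{equation}
A word $\vartheta\in\{1,\dots,J\}^{ds}$ specifies one such matrix in each group. Let $\Sigma_\vartheta$ be their sum, and let $\Sigma_0$ be the sum with every $w$ replaced by zero. A Hamming ball of radius $ds/2$ has at most $2^{ds}J^{ds/2}$ words. So for $J\ge16$ there is a set $\Theta$ of at least $J^{ds/4}$ words with pairwise distances above $ds/2$.

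\emph{Processes.} Fix a $C^\infty$ function $\phi:\real\to[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $\phi_I$ be its rescaling to $I\in\mathcal I$. The prior draws $\vartheta_I$ independently and uniformly from $\Theta$. Given these words, take $\epsilon\sim N(0,I_p)$ and
\[
X(t)=\Big\{1-\sum_I\phi_I(t)\Big\}^{1/2}Z_0+\sum_I\phi_I(t)^{1/2}Z_I,
\]
where $Z_0\sim N(0,\Sigma_0)$ and $Z_I\sim N(0,\Sigma_{\vartheta_I})$ are independent. Then $\mu=0$ and $\Sigma(t)=\Sigma_0+\sum_I\phi_I(t)(\Sigma_{\vartheta_I}-\Sigma_0)$.

\emph{Membership in $\cP$.} In each group, $\Sigma(t)$ acts on the span of $f_0$ and $w$ as
\[
\begin{pmatrix}\nu+g&x\\x&\nu\end{pmatrix},\qquad x=\phi_I(t)g\|w\|_2/2\le g/2.
\]
One eigenvalue of this matrix lies in $[\nu+g,\nu+2g]$ and the other in $[\nu-g/2,\nu]$. All remaining eigenvalues of $\Sigma(t)$ are $\nu$ or zero. So the matrices above are positive semidefinite, $g(t)\ge g$, and $\lambda_1(t)\le3\nu\le\kappa$. Each group supplies one leading eigenvector, a combination of $f_0$ and $w$. It equals
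\[
f_0\cos\chi+(w/\|w\|_2)\sin\chi,\qquad\tan2\chi=\phi_I(t)\|w\|_2.
\]
Since $\sin\chi\le\|w\|_2$, \eqref{eq:w} shows that it satisfies the $l_q$ constraint.

The diagonal of $\Gamma(t)$ is at most $3$, and a centered Gaussian variable has squared $\psi_2$ norm equal to $8/3$ times its variance. This gives Assumptions \ref{as:tail} and \ref{as:kappa}. The entries of $\Sigma_\vartheta-\Sigma_0$ are at most $g\zeta/(2k_1)\le4c_1b_h$. On an interval of length $y$, approximate an entry of $\Sigma(t)-\Sigma_0$ by its Taylor polynomial if $y\le h$, and by zero otherwise. The error is at most
\[
Cc_1b_h\min\{1,(y/h)^{r+1}\}\le Cc_1Ly^\beta.
\]
So Assumption \ref{as:smooth} holds for small $c_1$.

\emph{Separation.} Let $t$ be in the middle half of $I$. Then $\tan2\chi=\|w\|_2\le1$, so $\sin^2\chi\ge\|w\|_2^2/8$. If two words differ in $H$ positions of a group, their eigenvectors in that group have inner product $1-(H/s)\sin^2\chi\in[0,1]$. The group thus contributes at least $(H/s)\sin^2\chi$ to $\dist^2$. Distinct values of $\vartheta_I$ therefore give subspaces with $\dist^2\ge\zeta^{2-q}/32$.

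\emph{Information.} Condition on the words of the other intervals. Given the design, the data depend on $\vartheta_I$ only through the vectors $Z_I$ of the subjects observed in $I$. After whitening on the range of $\Sigma_0$, the matrix $\Sigma_\vartheta$ differs from the identity by one correlation per group, of size at most $g\|w\|_2/(2\nu)\le1/2$. Since $-\frac12\log(1-y^2)\le y^2$ for $|y|\le1/2$,
\[
\mathrm{KL}\{N(0,\Sigma_\vartheta),N(0,\Sigma_0)\}\le\frac{dg^2\|w\|_2^2}{4\nu^2}=\frac{ds\,g^2\zeta^2}{4\nu k_1}.
\]
The mutual information between $\vartheta_I$ and the data is at most $N$ times this, hence at most $16c_1^2ds\,\ell_n$. On the other hand, $\log|\Theta|\ge c\,ds\,\ell_n$ because $p\ge n^\alpha$. For small $c_1$ and large $p$, Fano's inequality shows that every guess of $\vartheta_I$ is wrong with probability at least $1/2$. Apply this to the word whose subspace is nearest to $\tilde U(t)$.
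\end{proof}

\section{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Work on the event of Lemma \ref{lem:cov}, which does not depend on $t$, and fix $t$. The right side of \eqref{eq:oracle} is $C\Psi(\tau)$. Splitting the rows of $U$ at length $\tau$ gives $a\tau\le\{d\Psi(\tau)\}^{1/2}+\Psi(\tau)$. Since $\dist^2\le d$, the bound \eqref{eq:oracle} is trivial unless $a\tau\le c_0$, where $c_0$ is a constant as small as we wish. Assume this from now on.

We first find a candidate $\theta^*=(h^*,\rho^*,\gamma^*)$ with
\begin{equation}\label{eq:good}
\rho^*+\gamma^*a\le Cg\tau.
\end{equation}
Since $g\tau\le c_0$, Lemma \ref{lem:grid} gives $h^*\in\cH$ with $ab_{h^*}+(\kappa^{1/2}\wedge a)e_{h^*}\le Cg\tau$. If $a\le\kappa^{1/2}$, the first candidate in \eqref{eq:cand} satisfies \eqref{eq:good}. Otherwise the second does, because $a\kappa e_{h^*}^2\le Ca(g\tau)^2\le Cg\tau$.

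We next show that
\begin{equation}\label{eq:basin}
\dist(\hat U^0,U)\le1/8,\qquad\dist(\hat V_{\theta^*},U)\le1/8.
\end{equation}
For the exact estimator, both matrices have objective value at most $F_{\theta^*}(U)$, each for its own candidate. By \eqref{eq:sandwich} and \eqref{eq:good}, both have $\cE\le2P_{\theta^*}(U)\le Cga\tau$. Now \eqref{eq:curv} gives \eqref{eq:basin} for small $c_0$.

For the iterative estimator, suppose $a^2\delta\le cg$ with $c$ small. Lemma \ref{lem:grid} gives $\rho_0\le C\delta$, so Lemma \ref{lem:init} applies and $\cE(\hat U^0)\le Ca^2\delta$. By Lemma \ref{lem:descent}, $F_{\theta^*}(\hat V_{\theta^*})\le F_{\theta^*}(\hat U^0)$. Using \eqref{eq:sandwich} and $\|\hat U^0\|\le2da$, we get
\[
\cE(\hat V_{\theta^*})\le\cE(\hat U^0)+2P_{\theta^*}(\hat U^0)\le C(a^2\delta+ga\tau).
\]
Again \eqref{eq:basin} follows from \eqref{eq:curv}.

In both cases every $\hat V_\theta$ is stationary. By \eqref{eq:basin}, $\theta^*$ qualifies in the selection rule, and Lemma \ref{lem:stat} gives $\|\hat V_{\theta^*}\|\le7a$. The selected candidate $\hat\theta$ therefore satisfies
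\[
\hat\rho_{\hat\theta}\le\hat\rho_{\theta^*}\le\rho^*+14\gamma^*a\le Cg\tau,\qquad\dist(\hat V_{\hat\theta},U)\le\tfrac14+\tfrac18.
\]
A second application of Lemma \ref{lem:stat} yields $\dist^2(\hat U,U)\le C\Psi(\tau)$.

Finally, there are $O(\ell_n)$ candidates. For each, $M\le Cp$ and $\rho\ge n^{-1/2}$. Moreover $\rho,\gamma\le C$ for the first type and $\rho,\gamma\le C\kappa$ for the second. The count in Lemma \ref{lem:descent} is thus polynomial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
(a) We may assume $\omega<1$. By H\"older's inequality, a unit vector with $\|u\|_q^q\le R_q$ has $\|u\|_1\le R_q^{1/(2-q)}=k^{1/2}$. Hence $a(t)\le dk^{1/2}$ and $\tau(t)\le d\,\omega k^{-1/2}$. Also $\sum_j\|U_j(t)\|_2^q\le dR_q$, where the sum is over nonzero rows, so $\Psi(x)\le dR_qx^{2-q}$. Theorem \ref{thm:oracle} gives, for all $t$,
\[
\dist^2\{\hat U(t),U(t)\}\le CR_q(\omega k^{-1/2})^{2-q}=C\omega^{2-q}.
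\]
The condition $k\delta\le cg$ implies the one in Theorem \ref{thm:oracle}(b) at every $t$.

(b) Choose $h\le1$ with $kb_h=g\omega/2$. By \eqref{eq:omega}, $(k\bar\kappa)^{1/2}e_h\ge g\omega/2$. Apply Lemma \ref{lem:lower} with $\xi=\omega/2$, $N=N(h)$ and one interval attaining $N(h)$. Let $t_0$ be its midpoint.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:irr}]
An open subinterval of $[0,1]$ of length $h\ge h_{\min}$ contains an open dyadic interval of length at least $h/4$. There are at most $8/h_{\min}$ such dyadic intervals in total. The number of subjects seen in one of length at least $h/4$ is a sum of independent indicators, with mean at least
\[
\sum_i\{1-(1-f_-h/4)^{m_i}\}\ge cn_h.
\]
By Chernoff's inequality and a union bound, with probability at least $1-(np)^{-1}$, we have $N(h)\ge cn_h/2$ for all $h\ge h_{\min}$ with $n_h\ge C\ell_n$.

As in Lemma \ref{lem:grid}, restricting the infima defined with $n_h$ to $h\ge h_{\min}$ changes them by at most a constant factor, since $k\le p$. If such an infimum is below a small constant, a near minimizer has $n_h\ge C\ell_n$. The infimum defined with $N(h)$ is then at most a constant multiple of it. This applies to both $\omega$ and $\delta$, and the error bound is trivial if $\omega$ is not small. So Theorem \ref{thm:minimax}(a) gives the upper bound. It also bounds the mean integrated squared error, because $\dist^2\le d$ and $(np)^{-1}\le\omega^{2-q}$.

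For the lower bounds, choose $h$ with $kb_h=g\omega/2$. In any interval of length $h$, the expected number of subjects observed is at most $N=f_+n_h$. Apply Lemma \ref{lem:lower} with $\xi=\omega/(2f_+^{1/2})$. One interval centered at $t_0$ gives the pointwise bound. For the integrated bound, use $\lfloor1/h\rfloor$ disjoint intervals in $[0,1]$, whose middle halves have total length at least $1/4$.

If $\max_im_i\lesssim\bar m$, then $n_h\asymp n(\bar mh\wedge1)$. The explicit rate follows by balancing $kLh^\beta$ with $\{k\bar\kappa\ell_n/(n\bar mh)\}^{1/2}$. The balancing value of $h$ is at most one when $\ell_n\le n$, and otherwise both sides of the formula equal one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:common}]
The largest spacing has order $1/m$. We have $N(h)=n$ if $h$ exceeds it, and $N(h)=0$ otherwise. This gives the formula for $\omega$, and the integrated upper bound follows as in Corollary \ref{cor:irr}. For the integrated lower bound, apply Lemma \ref{lem:lower} with $\xi=c\,\omega$. If the first term of the formula is the larger, use the single interval $(0,1)$ and $N=n$. Otherwise, divide $[0,1]$ into $2m$ equal open intervals. At least $m$ of them contain no sampling time, and we use these with $N=0$.
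\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alimisis, F. and Vandereycken, B. (2022). Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480.

Awasthi, P., Chen, X. and Vijayaraghavan, A. (2020). Estimating principal components under adversarial perturbations. arXiv:2006.00602.

Berrendero, J. R., Justel, A. and Svarc, M. (2011). Principal components for multivariate functional data. \emph{Comput. Statist. Data Anal.} 55, 2619--2634.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{Conference on Learning Theory}.

Birnbaum, A., Johnstone, I. M., Nadler, B. and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. \emph{Ann. Statist.} 41, 1055--1084.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.} 41, 3074--3110.

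Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.

Chen, S., Ma, S., So, A. M.-C. and Zhang, T. (2020). Proximal gradient method for nonsmooth optimization over the Stiefel manifold. \emph{SIAM J. Optim.} 30, 210--239.

Chen, Z. and Leng, C. (2016). Dynamic covariance models. \emph{J. Amer. Statist. Assoc.} 111, 1196--1207.

Dirksen, S. (2015). Tail bounds via generic chaining. \emph{Electron. J. Probab.} 20, no.\ 53.

d'Orsi, T., Kothari, P. K., Novikov, G. and Steurer, D. (2020). Sparse PCA: algorithms, adversarial perturbations and certificates. arXiv:2011.06585.

Elsener, A. and van de Geer, S. (2018). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733.

Guo, S., Li, D., Qiao, X. and Wang, Y. (2023). From sparse to dense functional data in high dimensions: revisiting phase transitions from a non-asymptotic perspective. arXiv:2306.00476.

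Hu, X. and Yao, F. (2024). Dynamic principal component analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 119, 308--319. arXiv:2104.03087.

Jankov\'a, J. and van de Geer, S. (2018). De-biased sparse PCA: inference and testing for eigenstructure of large covariance matrices. arXiv:1801.10567.

Johnstone, I. M. and Lu, A. Y. (2009). On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.} 104, 682--693.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16, 559--616.

Ouyang, W., Wu, R., Hao, N. and Zhang, H. H. (2024). Dynamic supervised principal component analysis for classification. arXiv:2411.01820.

Rosenbaum, M. and Tsybakov, A. B. (2010). Sparse recovery under matrix uncertainty. \emph{Ann. Statist.} 38, 2620--2651.

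Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.

Vu, V. Q., Cho, J., Lei, J. and Rohe, K. (2013). Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. \emph{Advances in Neural Information Processing Systems} 26.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.} 41, 2905--2947.

Wang, Z., Lu, H. and Liu, H. (2014). Nonconvex statistical optimization: minimax-optimal sparse PCA in polynomial time. arXiv:1408.5352.

Zhang, X. and Wang, J.-L. (2016). From sparse to dense functional data and beyond. \emph{Ann. Statist.} 44, 2281--2321.

\endgroup
\end{document}
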